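# DISCOUNTED GAMES WHOSE DISCOUNT FACTOR NO SMALL MONOTONE EXACT TRANSFORMATION CAN REDUCE

Claude

*Autonomous unpublished manuscript*

**Abstract** The Jacobi, Gauss-Seidel and Richardson methods replace a discounted decision process by an equivalent one, in the hope of faster convergence. This paper shows that, once a second player is present, no small transformation of this kind succeeds in general. The equivalent process may have new states, new actions and arbitrary transition weights. These must be independent of the costs, its costs must be nondecreasing affine functions of the original costs, and it must reproduce the optimal values exactly for all real costs. For every discount factor $\beta$, a deterministic game with $N$ states is exhibited for which every equivalent process with fewer than $2^{\lfloor\sqrt N/12\rfloor}$ actions has discount factor at least $\beta$. For a second game, every equivalent process with fewer than $3^{N/3}$ actions has costs for which successive approximations, started above the solution, converge no faster than $\beta^{N/3}$ per iteration. Exponential lower bounds also hold for straight-line programs of minima, maxima and nonnegative linear combinations that, for all real costs, compute the value of a discounted game or decide the sign of a mean payoff game. Approximate transformations and costs of bounded precision are not covered.

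## 1. Introduction

The method of successive approximations gains one digit of accuracy in a number of iterations of order $1/(1-\beta)$, where $\beta$ is the discount factor. An old remedy is to transform the problem first. Porteus [18] has studied transformations that reduce the discount factor of a Markov decision process, and van der Wal [20] has generated variants of successive approximations for Markov games by stopping times. Ohno [15] has unified many such devices through the notion of an equivalent decision process, whose operators are monotone and contractive and have the original fixed points. He compares several of them numerically and leaves open which is best. Behind this lies a more basic question: how much can any equivalent process of moderate size gain?

The question matters most for minimax processes, that is, turn-based games, to which linear programming does not directly apply. Hansen, Miltersen and Zwick [10] have proved that strategy iteration is strongly polynomial for a fixed discount factor, and Akian and Gaubert [1] have extended this to a fixed bound on the spectral radii. A small equivalent game with a small discount factor would therefore be easy to solve. Recent work shows that the factor $1/(1-\beta)$ can be beaten by other means. Chatterjee et al. [3] speed up the evaluation of Markov chains by guessing values, and OpenAI [16] approximates discounted game values in quasi-polynomial time. Both methods branch on the data.

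The known lower bounds do not answer the question. That of Lee and Ryu [14] concerns linear combinations of past residuals, and applies while the iterations are fewer than the states. Those of Czerwiński et al. [4] and of Fijalkow, Gawrychowski and Ohlmann [7], which are the closest in spirit, concern algorithms for parity and mean payoff games built on universal trees and graphs. Those of Jerrum and Snir [11] concern programs with minima and sums but no maxima.

This paper widens Ohno's notion by allowing auxiliary states and actions for both players. The transformation must be exact for all real costs, its transition weights must not depend on the costs, and its costs must be nondecreasing affine functions of the original ones. Under these conditions the following results are proved.

1. For $N$ divisible by 4 and any $0<\beta<1$, there is a deterministic game with $N$ states whose discount factor cannot be reduced at all with fewer than $2^{\lfloor\sqrt N/12\rfloor}$ actions (Theorem 1).
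2. For $N$ divisible by 6 and any $0<\beta<1$, there is a deterministic game with $N$ states and $4N$ actions such that every equivalent process with fewer than $3^{N/3}$ actions converges from above no faster than $\beta^{N/3}$ per iteration, for suitable costs (Theorem 2). Adaptive switching among transformed algorithms of that total size does not help (Theorem 3).
3. A monotone straight-line program needs size at least $3^{N/3}$ to compute the values of the second game for all real costs (Corollary 1). With affine expressions it needs size at least $3^{N/3-1}$ merely to decide whether the mean payoff is positive (Theorem 4).

The proofs first attach a fixed conservation law to each state of the equivalent process, using the familiar invariance under potentials [9]. They then borrow tools from complexity theory: random restriction [2], the counting method for monotone circuits [8, 12], and pointer chasing and fooling sets [13].

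Section 2 describes minimax decision processes. Section 3 defines equivalence and derives the conservation law. Sections 4 and 5 treat the two games. Section 6 applies the results to transformed algorithms, and Section 7 to the mean payoff criterion.

## 2. Discounted Minimax Decision Processes

A *process* $G$ has a finite state set $I$ with $N$ elements, each owned by one of two players, Min and Max. State $i$ has a finite nonempty action set $K_i$. These sets are disjoint, their union is $K$, and $|K|$ is the *size* of $G$. Action $a$ has a cost $r_a$ and a vector $q_a=(q_{aj})_{j\in I}$ of nonnegative weights. The states $j$ with $q_{aj}>0$ are its *successors*. In a semi-Markov model the weights are the discounted transition probabilities.

A *policy* $f$ selects one action at every state, and so consists of a strategy for each player. It determines a matrix $Q(f)$ and a cost vector $r(f)$. With $\rho$ denoting spectral radius, put

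$$\rho(G)=\max_f\rho(Q(f)). \tag{2.1}$$

The process is *transient* if $\rho(G)<1$. The *discount factor*, meaning the largest row sum $\sum_jq_{aj}$, is at least $\rho(G)$. Define

$$(Av)_i=\operatorname*{opt}_{a\in K_i}\{r_a+q_a\cdot v\}, \tag{2.2}$$

where opt is min at Min's states and max at Max's states.

The following facts are standard [5, 19, 21]. In a transient process, $A$ is monotone and is a contraction in a weighted maximum norm. Its unique fixed point $v^*(r)$ is the *value*. An action is *optimal* if it attains the optimum in (2.2) at $v^*(r)$. A policy $f$ of optimal actions satisfies $v^*(r)=r(f)+Q(f)v^*(r)$, and each player's part of it guarantees $v^*(r)$ against every strategy of the other. The value is continuous, nondecreasing and positively homogeneous in $r$.

Let $e_i$ be the $i$th unit vector. For $y\in\mathbb R^K$ and $\psi\in\mathbb R^I$ define

$$\partial y=\sum_{i\in I}\sum_{a\in K_i}y_a(e_i-q_a),\qquad r^\psi_a=\psi_i-q_a\cdot\psi\quad(a\in K_i). \tag{2.3}$$

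Then $y\cdot r^\psi=\partial y\cdot\psi$. For a transient process, substitution in (2.2) gives

$$v^*(r^\psi+r)=\psi+v^*(r). \tag{2.4}$$

## 3. Equivalent Decision Processes

**Definition 1.** A *process over* $G$ is a transient process $\tilde G$, with states $g,h\in\tilde I$, actions $\kappa$ and weights $\tilde q_{\kappa h}$, whose costs are

$$\tilde r_\kappa=L_\kappa\cdot r+c_\kappa,\qquad L_\kappa\in\mathbb R^K,\ L_\kappa\ge0,\ c_\kappa\in\mathbb R. \tag{3.1}$$

Here $\tilde q$, $L$ and $c$ do not depend on $r$. Its operator (2.2) is denoted by $\tilde A$ and its value by $\tilde v(r)$. It is *equivalent* to a transient process $G$ if $I\subset\tilde I$ and

$$\tilde v_i(r)=v_i^*(r)\quad\text{for all } i\in I \text{ and } r\in\mathbb R^K. \tag{3.2}$$

Nonnegative weights and transience correspond to Condition (i) of Definition 2 in [15]. Condition (ii) there preserves the value of every policy, whereas (3.2) concerns only the optimal value. No limit is placed on the effort needed to construct $\tilde G$.

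**Remark 1.** An equivalent process with $\rho(\tilde G)=0$ always exists. Min announces a strategy, Max announces a reply, and the value of the resulting policy is paid. Its size is at most $2N$ times the number of policies.

For a deterministic process with one player and discount factor $\beta$, polynomial size suffices, as in [17]. Let $P_t(i,j)$ be the least discounted cost of a path of $t$ steps from $i$ to $j$, computed by the usual recursion. Then $v_i^*$ is the minimum of $P_s(i,j)+\beta^sP_t(j,j)/(1-\beta^t)$ over those $j$, $0\le s<N$ and $1\le t\le N$ for which the paths exist. The games below are deterministic, so their lower bounds are due to the second player.

**Lemma 1.** Let $\tilde G$ be a process over $G$. The following holds for every $\psi^0$ outside a finite union of hyperplanes. Put $r^0=r^{\psi^0}$, and call an action of $\tilde G$ *retained* if it is optimal for $r^0$. Let $u(r)$ be the value of the process that has only the retained actions, with costs $L_\kappa\cdot r$. Then there are vectors $b_g\in\mathbb R^I$ such that:

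(i) $\tilde v_g(r^\psi)=\tilde v_g(r^0)+b_g\cdot(\psi-\psi^0)$ for all $\psi$ near $\psi^0$;

(ii) every retained action $\kappa$ at $g$ satisfies

$$b_g=\partial L_\kappa+\sum_h\tilde q_{\kappa h}b_h; \tag{3.3}$$

(iii) for each $r$ and all sufficiently small $\varepsilon>0$, $\tilde v(r^0+\varepsilon r)=\tilde v(r^0)+\varepsilon u(r)$, and only retained actions are optimal for $r^0+\varepsilon r$.

If $\tilde G$ is equivalent to $G$, then also

$$b_i=e_i\quad\text{and}\quad u_i(r)=v_i^*(r)\qquad(i\in I). \tag{3.4}$$

*Proof:* For a policy $f$ of $\tilde G$, let $V(f,\psi)$ be its value when $r=r^\psi$. For an action $\kappa$ at $g$, consider the slack

$$L_\kappa\cdot r^\psi+c_\kappa+\sum_h\tilde q_{\kappa h}V_h(f,\psi)-V_g(f,\psi).$$

These slacks are finitely many affine functions of $\psi$. Take $\psi^0$ outside the zero sets of those that do not vanish identically.

Let $f$ consist of actions optimal for $r^0$. Its slacks vanish identically for the retained actions, and keep a strict sign near $\psi^0$ for the others. Hence $V(f,\psi)=\tilde v(r^\psi)$ near $\psi^0$. Let $b_g$ be the gradient of $V_g(f,\cdot)$. This gives (i), and differentiating the slack of a retained action gives (ii).

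For small $\varepsilon$, the vector $\tilde v(r^0)+\varepsilon u(r)$ satisfies the optimality equation for $r^0+\varepsilon r$, because the actions not retained remain strictly worse. This proves (iii). Finally, (3.4) follows from (i), (iii), (2.4) and (3.2). ∎

From now on $\psi^0$ is fixed, and actions of $\tilde G$ are retained ones unless stated otherwise. A policy $f$ of $\tilde G$ determines nonnegative *flows* $y_g\in\mathbb R^K$ through

$$y_g=L_\kappa+\sum_h\tilde q_{\kappa h}y_h,\qquad\kappa=f_g. \tag{3.5}$$

Its value at $g$ under the costs $L_\kappa\cdot r$ is $y_g\cdot r$. Moreover $\partial y_g=b_g$, since by (3.3) both sides solve the same nonsingular linear system.

For $E\subset K$, let $r[E]$ be the cost vector equal to 0 on $E$ and 1 elsewhere.

**Definition 2.** A state $g$ is *$E$-safe for Min* if $u_g(r[E])=0$, and *$E$-safe for Max* if $u_g(-r[E])=0$. An action $\kappa$ is $E$-safe for a player if $L_\kappa$ is supported on $E$ and all successors of $\kappa$ are $E$-safe for that player.

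Thus a state is $E$-safe for a player who can keep the whole flow inside $E$.

**Lemma 2.**

(i) Let $g$ be $E$-safe for a player. If that player owns $g$, some action at $g$ is $E$-safe for the player. Otherwise every action at $g$ is.

(ii) If $g$ is $E$-safe for Min and $E'$-safe for Max, then $b_g=\partial y$ for some $y\ge0$ supported on $E\cap E'$.

*Proof:* Under $r[E]$ all costs and values are nonnegative. The expression $L_\kappa\cdot r[E]+\sum_h\tilde q_{\kappa h}u_h(r[E])$ therefore vanishes exactly when $\kappa$ is $E$-safe for Min. If a minimum of such expressions is zero, one of them vanishes. If a maximum is zero, all of them do. The case of Max is symmetric, which proves (i).

By (i), every state that is safe in both senses has an action that is safe in both senses. A policy using these actions never leaves such states, and its flow $y_g$ proves (ii). ∎

## 4. A Process with an Irreducible Discount Factor

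Let $N=4m$ and $0<\beta<1$. The process $G_N$ has a set $I_1$ of $2m$ states of Min and a set $I_2$ of $2m$ states of Max. Its actions are all the pairs $(i,j)$ in $I_1\times I_2$ or $I_2\times I_1$. Action $(i,j)$ is available at $i$ and has weight vector $\beta e_j$.

**Theorem 1.** Put $w=\lfloor\sqrt N/12\rfloor$. Every process $\tilde G$ equivalent to $G_N$ and of size less than $2^w$ satisfies $\rho(\tilde G)\ge\beta$.

The idea is that a state of a small process can commit each player to only a few actions. The player to move can then go where the opponent is not committed. One transition of $\tilde G$ therefore covers at most one move of $G_N$.

Assume that $\tilde G$ has size less than $2^w$. Then it has fewer than $2^w$ states, and

$$w\ge1,\qquad 9w^2/m\le1/4. \tag{4.1}$$

Divide each of $I_1$ and $I_2$ into $m$ pairs, and select one state from every pair independently and uniformly. Let $X=X_1\cup X_2$ be the selected set, with $X_1\subset I_1$ and $X_2\subset I_2$. A fixed set of at least $w$ states lies in $X$ with probability at most $2^{-w}$. Hence $X$ can be fixed so that, for every $g$,

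$$\operatorname{supp}b_g\subset X\quad\text{implies}\quad|\operatorname{supp}b_g|<w. \tag{4.2}$$

In this section a strategy of Min is a map $\sigma:I_1\to X_2$, and a strategy of Max is a map $\tau:I_2\to X_1$. Both are regarded as sets of actions. Put

$$E(\sigma)=\sigma\cup(X_2\times I_1),\qquad E(\tau)=\tau\cup(X_1\times I_2).$$

State $g$ *accepts* $\sigma$ if it is $E(\sigma)$-safe for Min, and accepts $\tau$ if it is $E(\tau)$-safe for Max.

A play of $G_N$ that starts in $X$ and follows $\sigma$ uses only actions in $E(\sigma)$, and likewise for $\tau$. By (3.4), every $i\in X$ thus accepts all strategies of both players. Also $E(\sigma)\cap E(\tau)\subset X\times X$, so Lemma 2(ii) and (4.2) give

$$|\operatorname{supp}b_g|<w\quad\text{whenever $g$ accepts some $\sigma$ and some $\tau$.} \tag{4.3}$$

A *core* is a partial map $\sigma_0$ from $I_1$ to $X_2$ with fewer than $w$ entries. Let $\Sigma$ be a family of strategies of Min. The core $\sigma_0$ is *free at $g$*, relative to $\Sigma$, if the following holds. For all $T\subset I_1\setminus\operatorname{dom}\sigma_0$ and $W\subset I_2$ with $|T|,|W|\le3w$, some $\sigma\in\Sigma$ is accepted by $g$, contains $\sigma_0$, and is disjoint from $T\times W$.

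**Lemma 3.** There is a family $\Sigma$ such that:

(i) if $g$ accepts $\sigma\in\Sigma$, then $\sigma$ contains a core free at $g$;

(ii) the empty core is free at every $i\in X$.

*Proof:* Start with all strategies. As long as some pair $(g,\sigma)$ violates (i) relative to the current family, delete $\sigma$ and charge it to $g$. The final family satisfies (i).

At the first moment when a core $\sigma_0$ is not free at $g$, possibly the initial moment, fix a pair $(T,W)$ witnessing this. The family only shrinks, so the pair remains a witness afterwards.

Suppose that $\sigma$ is charged to $g$. Just before its deletion, no core contained in $\sigma$ is free at $g$. So $\sigma$ meets the set $T\times W$ fixed for each such core. Start from the empty core and repeatedly add an entry of $\sigma$ from the corresponding set $T\times W$. After $w$ steps this gives a partial map with $w$ entries contained in $\sigma$.

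For fixed $g$, at most $(9w^2)^w$ partial maps can arise in this way. Each is contained in a fraction $m^{-w}$ of all strategies. By (4.1), the total fraction deleted is less than $2^w4^{-w}\le1/2$.

For any permitted $T$ and $W$, at most a fraction $9w^2/m\le1/4$ of all strategies meet $T\times W$. Some surviving strategy therefore avoids $T\times W$, which proves (ii). ∎

Fix this family, and the analogous family for Max.

*Proof of Theorem 1:* Call $p\in[0,1]^I$ *admissible at $g$* if there are cores $\sigma_0$ of Min and $\tau_0$ of Max, both free at $g$, such that

$$p_i\le\beta p_j\quad\text{for all }(i,j)\in\sigma_0\cup\tau_0. \tag{4.4}$$

Let $\Phi_g$ be the maximum of $b_g\cdot p$ over the admissible vectors, and let $\Phi_g=0$ if there are none. The zero vector satisfies (4.4), so $\Phi\ge0$. By Lemma 3(ii) and (3.4), $\Phi_i=1$ for $i\in X$. It will be shown that every $g$ has an action $\kappa$ with

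$$\sum_h\tilde q_{\kappa h}\Phi_h\ge\beta\Phi_g. \tag{4.5}$$

This is clear if $\Phi_g=0$. Otherwise let $p$, $\sigma_0$ and $\tau_0$ attain $\Phi_g$. By symmetry, suppose that Min owns $g$.

Let $Z$ consist of $\operatorname{supp}b_g$ and the endpoints of the actions in $\sigma_0\cup\tau_0$. By (4.3), $Z$ has at most $3w$ states in each of $I_1$ and $I_2$. Since $\sigma_0$ is free, $g$ accepts some $\sigma\in\Sigma$ that contains $\sigma_0$ and maps $(Z\cap I_1)\setminus\operatorname{dom}\sigma_0$ outside $Z$. Define

$$p'_i=\begin{cases}p_i,&i\in Z,\\ 0,&i\in I_1\setminus Z,\\ 1/\beta,&i\in I_2\setminus Z.\end{cases}$$

Then $b_g\cdot p'=\Phi_g$ and $\beta p'\in[0,1]^I$. Furthermore,

$$p'_i\le\beta p'_j\quad\text{for all }(i,j)\in\sigma\cup\tau_0. \tag{4.6}$$

Indeed, on $\sigma_0\cup\tau_0$ this is (4.4). For any other $(i,j)\in\sigma$, either $i\notin Z$ and $p'_i=0$, or $j\notin Z$ and $\beta p'_j=1\ge p'_i$.

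By Lemma 2(i), choose an action $\kappa$ at $g$ that is $E(\sigma)$-safe for Min. As Min owns $g$, this action is also $E(\tau)$-safe for Max for every $\tau$ accepted by $g$. Two consequences follow.

First, $L_\kappa$ is supported on $\sigma\cup\tau_0$. The actions of Min in its support belong to $\sigma$. An action $(j,i)$ of Max in its support belongs to every $\tau$ accepted by $g$. If $j\notin\operatorname{dom}\tau_0$, this contradicts the freeness of $\tau_0$ with $T=\{j\}$ and $W=\{i\}$. Hence $j\in\operatorname{dom}\tau_0$, and then $(j,i)\in\tau_0$. By (4.6), $\partial L_\kappa\cdot p'\le0$.

Second, $\beta p'$ is admissible at every successor $h$ of $\kappa$. The state $h$ accepts every $\tau$ that $g$ accepts, so $\tau_0$ is free at $h$. It also accepts $\sigma$, so by Lemma 3(i) some core contained in $\sigma$ is free at $h$. Now (4.6) applies.

Together with (3.3), these facts give

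$$\beta\Phi_g=\beta\,b_g\cdot p'\le\sum_h\tilde q_{\kappa h}\,b_h\cdot(\beta p')\le\sum_h\tilde q_{\kappa h}\Phi_h,$$

which is (4.5). The chosen actions form a policy $f$ with $\tilde Q(f)^n\Phi\ge\beta^n\Phi$ for all $n$. Since $\Phi\ge0$ and $\Phi\ne0$, it follows that $\rho(\tilde Q(f))\ge\beta$. ∎

## 5. The Rate of Successive Approximations

Theorem 1 concerns the slowest policy of $\tilde G$. The next theorem bounds the actual error for one cost vector, and permits a size exponential in $N$.

Let $k\ge2$ be even and $m\ge2$. The process $G_{k,m}$ has the $N=km$ states $(l,\xi)$, where the *layer* $l$ is taken modulo $k$ and $1\le\xi\le m$. Min owns the even layers and Max the odd ones. From each state there is an *arc* to every state of the next layer, and a *loop* to the state itself. Each of these actions has weight $\beta$.

**Theorem 2.** Let $0<\beta<1$, and let $\tilde G$ be equivalent to $G_{k,m}$ and of size less than $m^k$. Then there are a cost vector $r$ and a state $i\in I$ with the following property. For every starting vector $v^0$ that exceeds $\tilde v(r)$ in all components, there is $\delta>0$ such that

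$$(\tilde A^nv^0)_i-v_i^*(r)\ge\delta\,\beta^{(k-1)n}\qquad(n=0,1,2,\dots). \tag{5.1}$$

Each $x\in\{1,\dots,m\}^k$ determines a cycle $C_x$ of arcs through the states $(l,x_l)$. Let $E_x$ consist of:

- the arcs of $C_x$;
- all actions at Max's states on $C_x$;
- the loops at Min's states off $C_x$.

Define $E'_x$ in the same way with the players exchanged. Then $E_x\cap E'_x=C_x$.

A state or action of $\tilde G$ is an *$x$-state* or *$x$-action* if it is both $E_x$-safe for Min and $E'_x$-safe for Max. For a vector $y$ supported on $C_x$, write $y(l)$ for its component on the arc leaving layer $l$. The following lemma holds for any process over $G_{k,m}$, and also for $\beta=1$.

**Lemma 4.** Let $0<\beta\le1$. Suppose that $\kappa$ is both an $x$-action and an $x'$-action, and that $x_d\ne x'_d$. Then $L_\kappa(d)=0$. Moreover, if $h$ is a successor of $\kappa$, and $y\ge0$ is supported on $C_x$ with $\partial y=b_h$, then

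$$\min_ly(l)\ge\beta^{k-1}y(d). \tag{5.2}$$

*Proof:* The vector $L_\kappa$ is supported on $C_x\cap C_{x'}$, which contains no arc leaving layer $d$.

The state $h$ is $E_x$-safe for Min and $E'_{x'}$-safe for Max. By Lemma 2(ii), $b_h=\partial z$ for some $z\ge0$ supported on $E_x\cap E'_{x'}$. Let $\zeta_l$ be the total of $z$ over the arcs leaving layer $l$. Every arc in $E_x$ starts on $C_x$, and every arc in $E'_{x'}$ starts on $C_{x'}$. Hence $\zeta_d=0$.

Sum the equation $\partial y=\partial z$ over the states of layer $l$. The loops contribute a nonnegative amount to the right side, so

$$y(l)-\zeta_l\ge\beta\,\{y(l-1)-\zeta_{l-1}\}.$$

Going round the cycle from layer $d$ gives $y(d+j)\ge y(d+j)-\zeta_{d+j}\ge\beta^jy(d)$ for $0\le j<k$. ∎

*Proof of Theorem 2:* Call an action *private to $x$* if it is an $x$-action and is not an $x'$-action for any $x'\ne x$. There are fewer than $m^k$ actions, so some $x$ has no private action. Fix this $x$ and put $\lambda=\beta^{k-1}$.

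By Lemma 2(ii), each $x$-state $g$ has a vector $y_g\ge0$ supported on $C_x$ with $\partial y_g=b_g$. Since $\beta<1$, the map $\partial$ is injective on vectors supported on $C_x$. So $y_g$ is unique, and by (3.3) equation (3.5) holds for every $x$-action at $g$. Put $\Phi_g=\min_ly_g(l)$ for $x$-states, and $\Phi_g=0$ for other states.

Let $\kappa$ be an $x$-action at an $x$-state $g$. It is not private, so Lemma 4 supplies a layer $d$ with

$$\lambda\Phi_g\le\lambda y_g(d)=\sum_h\tilde q_{\kappa h}\,\lambda y_h(d)\le\sum_h\tilde q_{\kappa h}\Phi_h. \tag{5.3}$$

From a state $i$ on $C_x$, Min can keep the play of $G_{k,m}$ inside $E_x$ by following $C_x$ when on it and looping when off it. Likewise Max can keep it inside $E'_x$. By (3.4), $i$ is an $x$-state with $b_i=e_i$, and hence $\Phi_i=\beta^{k-1}/(1-\beta^k)$. A state $i\in I$ off $C_x$ is not an $x$-state, because $e_i$ is not $\partial y$ for any $y$ supported on $C_x$. Rescale $\Phi$ so that its restriction to $I$ is the indicator $\mathbf 1_x$ of the states of $C_x$.

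Take $r=r^0+\varepsilon\,r[E_x]$, with $\varepsilon$ as in Lemma 1(iii), and write $\tilde v=\tilde v(r)$. At a state that is $E_x$-safe for Min, the actions optimal for $r$ are exactly the retained actions that are $E_x$-safe for Min. It will be shown that, for all sufficiently small $\delta>0$,

$$\tilde A(\tilde v+\delta\Phi)\ge\tilde v+\lambda\delta\Phi, \tag{5.4}$$

where $\tilde A$ uses all actions, retained or not. There are three cases.

- If $g$ is not an $x$-state, then $\Phi_g=0$, and monotonicity gives the inequality at $g$.
- If $g$ is an $x$-state of Max, it has an $x$-action by Lemma 2(i). This action is optimal, and (5.3) applies.
- If $g$ is an $x$-state of Min, every optimal action is an $x$-action by Lemma 2(i), and satisfies (5.3). Every other action exceeds $\tilde v_g$ by a fixed positive amount, which is larger than $\lambda\delta\Phi_g$ for small $\delta$.

Choose $\delta$ so small that also $v^0\ge\tilde v+\delta\Phi$. Then (5.4) and induction give $\tilde A^nv^0\ge\tilde v+\lambda^n\delta\Phi$. This is (5.1) for any $i$ on $C_x$. ∎

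**Remark 2.** For $m=3$ the game has $4N$ actions, and the size threshold is $3^{N/3}$. By Remark 1, size $2N\cdot4^N$ suffices for $\rho(\tilde G)=0$. The threshold is therefore correct up to a constant factor in the exponent.

## 6. Transformed Algorithms

A *monotone sweep* is a finite list of instructions. Each instruction takes the minimum or the maximum of finitely many expressions. Each expression is a constant plus a nonnegative linear combination of the costs $r_a$, the components of an input vector $v\in\mathbb R^I$, and the results of earlier instructions. The output vector consists of the results of $N$ distinct instructions.

The *size* of a sweep is its number of expressions. Its *depth* is the largest number of instructions in a chain in which each refer to the preceding one. Selecting one expression in every instruction makes the output an affine function of $v$, whose matrix is called a *sweep matrix*. The sweep is *consistent* if all sweep matrices have spectral radius less than one, and $v^*(r)$ is mapped to itself for every $r$.

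The Jacobi, Gauss-Seidel, relaxation and Richardson methods in the parameter ranges of [15], with max at Max's states,, are consistent monotone sweeps for any ordering of the states. So are the powers $A^D$.

**Theorem 3.** Let $0<\beta<1$.

(i) Every consistent monotone sweep for $G_N$ of depth $D$ and size less than $2^{\lfloor\sqrt N/12\rfloor}$ has a sweep matrix of spectral radius at least $\beta^D$. The sweep $A^D$ attains the value $\beta^D$.

(ii) For every collection of consistent monotone sweeps for $G_{k,m}$ of total size less than $m^k$, there is a cost vector $r$ with the following property. For every $v^0$ exceeding $v^*(r)$ in all components, there is $\delta>0$ such that any sequence of sweeps from the collection, of depths $D_1,\dots,D_n$, produces a vector $v^n$ with

$$\|v^n-v^*(r)\|_\infty\ge\delta\,\beta^{(k-1)(D_1+\dots+D_n)}. \tag{6.1}$$

*Proof:* Form a process $\tilde G$ whose states are the instructions and whose actions are the expressions. Identify the $i$th output instruction with state $i$, and treat a reference to $v_j$ as a transition to state $j$.

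For a policy $f$, write $\tilde Q(f)=B+C$, where $B$ contains the references to earlier instructions and $C$ those to the input. Then $B^D=0$. The matrix $(\mathrm{Id}-B)^{-1}C$ vanishes outside the columns in $I$, and its $I\times I$ block is the sweep matrix. If $\tilde Q(f)p\ge\mu p$, with $p\ge0$ and $0<\mu\le1$, repeated substitution gives

$$p\le\sum_{j=0}^{D-1}\mu^{-j-1}B^jCp\le\mu^{-D}(\mathrm{Id}-B)^{-1}Cp.$$

By the Perron-Frobenius theorem, the sweep matrix has spectral radius at least $\min\{1,\rho(\tilde Q(f))\}^D$. Consistency therefore makes $\tilde G$ transient. The results of the instructions on input $v^*(r)$ solve its optimality equation, so $\tilde G$ is equivalent to the original game. Part (i) now follows from Theorem 1.

For (ii), apply the proof of Theorem 2 to all the resulting processes at once. The same $\psi^0$ and $\varepsilon$ serve for finitely many processes. The bound on total size gives an $x$ with no private action in any of them. Each process then satisfies (5.4), with $\Phi=\mathbf 1_x$ on $I$.

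Suppose that the input of a sweep is at least $v^*(r)+\delta\mathbf 1_x$, with $\delta$ small. By (5.4) and induction on $j$, an instruction $g$ of depth $j$ returns at least $\tilde v_g+\lambda^j\delta\Phi_g$. The output is thus at least $v^*(r)+\lambda^D\delta\mathbf 1_x$, and (6.1) follows. ∎

The sequence in (ii) is arbitrary, so it may be chosen by inspecting the costs and the iterates. A sweep that makes no reference to $v$ will be called a *monotone program*.

**Corollary 1.** Let $0<\beta<1$. A monotone program that computes the value of $G_{k,m}$ for all real costs has size at least $m^k$. This remains true if the expressions may be arbitrary nondecreasing, continuously differentiable functions of the costs and earlier results.

*Proof:* With affine expressions, the program is a consistent sweep whose error vanishes after one application. So Theorem 3(ii) gives the bound.

In the general case, delete the expressions that do not attain their minimum or maximum at $r=0$. Replace each remaining expression by its differential at that point. By the chain rule, the resulting affine monotone program computes $\lim_{\varepsilon\downarrow0}v^*(\varepsilon r)/\varepsilon=v^*(r)$. ∎

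For example, $G_{40,3}$ has 120 states and 480 actions. Let $\beta=1-10^{-9}$. For any collection of consistent monotone sweeps of total size at most $10^{19}$, there are costs for which iteration from above asymptotically needs a total depth of more than $5\times10^7$ per decimal digit.

## 7. The Mean Payoff Criterion

Now put $\beta=1$ in $G_{k,m}$. Let $\chi(r)$ be the value, from the state $(0,1)$, of the game with long-run average cost. This value exists by [6]. It is positively homogeneous and satisfies $\chi(r^\psi+r)=\chi(r)$.

**Theorem 4.** Let $\varphi(r)$ be the result of one instruction of a monotone program with affine expressions. Suppose that, for all real costs, $\varphi(r)>0$ if and only if $\chi(r)>0$. Then the program has size at least $m^{k-1}$.

*Proof:* Regard the program as an acyclic process over $G_{k,m}$, and let $o$ be the instruction computing $\varphi$. Since $\chi(r^\psi)=0$, we have $\varphi(r^\psi)\le0$. Adding any positive constant to all costs makes $\chi$ positive, so continuity gives $\varphi(r^\psi)=0$. By Lemma 1, $b_o=0$, and $u_o(r)>0$ if and only if $\chi(r)>0$.

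Suppose the size is less than $m^{k-1}$. Then some $x$ with $x_0=1$ has no private action. Since $\chi(r[E_x])=0$, the state $o$ is $E_x$-safe for Min.

Let $r$ equal 1 on $E'_x$ and $-M$ elsewhere. Max can keep the play inside $E'_x$, so $\chi(r)>0$ and $u_o(r)>0$. There are finitely many policies. Hence $M$ can be chosen so large that every policy whose flow $y_o$ is not supported on $E'_x$ has negative value.

An optimal strategy of Max then keeps $y_o$ inside $E'_x$ against every strategy of Min. As the process is acyclic, Min can combine any path from $o$ with any continuation. So all states and actions reachable from $o$ under this strategy are $E'_x$-safe for Max.

Play this strategy against one of Min that uses $E_x$-safe actions. The resulting policy has $y_o\cdot r>0$, and it reaches only $x$-states and $x$-actions. None of these actions is private. At each state $g$ reached, with action $\kappa$, Lemma 4 and (3.5) therefore give a layer $d$ such that

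$$\min_ly_g(l)\le y_g(d)=\sum_h\tilde q_{\kappa h}\,y_h(d)=\sum_h\tilde q_{\kappa h}\min_ly_h(l).$$

Induction along the program yields $\min_ly_o(l)=0$. But $\partial y_o=b_o=0$ means that $y_o$ is constant on $C_x$. Thus $y_o=0$, which contradicts $y_o\cdot r>0$. ∎

## 8. Concluding Remarks

For minimax processes, the search for a better equivalent process has a definite limit. Among exact, cost-independent, monotone transformations of size below $2^{\lfloor\sqrt N/12\rfloor}$, none has a smaller discount factor than $G_N$ itself. For the game of Section 5 with $m=3$, none of size below $3^{N/3}$ improves the worst-case asymptotic number of iterations by more than a factor $N/3$. With one player and deterministic transitions, in contrast, polynomial size removes the discount factor entirely.

The proofs use exactness for all real costs in an essential way. The hard cost vectors lie close to a vector $r^\psi$ at which all actions tie, and both this distance and the constant $\delta$ depend on the transformation. The theorems therefore say nothing about approximate transformations or costs of bounded precision, and they are compatible with [16]. Nor do they cover extrapolation by upper and lower bounds, or the evaluation of a cost-dependent policy, as used in the basic algorithm of [15].

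Two questions remain. The first is to locate the least size, between $2^{\Omega(\sqrt N)}$ and $2^{O(N\log N)}$, at which the discount factor of $G_N$ can be reduced. The second is whether comparable bounds hold when (3.2) is required only to a prescribed accuracy on a bounded set of costs.
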